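# One Bit per Coordinate Keeps the Last-Iterate Privacy of the Gaussian Mechanism for High-Dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In each round of federated learning, the one-bit interpolated MVU (I-MVU) mechanism has the Rényi privacy guarantee of the Gaussian mechanism. Gaussian noise has a second benefit: if only the final model is released, its privacy loss on strongly convex problems stays bounded however long training runs. We ask whether I-MVU shares this benefit. Its iterates lie on a grid that can be as coarse as the noise, and the coupling argument used for Gaussian noise fails there in high dimension. Nevertheless, we prove that the answer is yes for regularized logistic and softmax regression, and more generally for updates whose finite differences contract. For small step sizes, the last iterate has the privacy curve of uncompressed Gaussian training, with the optimal leading constant, uniformly in the number of rounds. The step size need only be inverse polylogarithmic in the dimension and in the failure probability. The proof replaces the coupling with an exact identity that carries a real-valued shift through a round of one-bit messages.

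## 1. Introduction

Private federated learning (FL) needs client updates that are both noisy and short. The I-MVU mechanism of Guo, Chaudhuri, Stock and Rabbat (2023) achieves both by interpolating the natural parameters of a discrete mechanism designed by Chaudhuri et al. (2022). With one bit per coordinate, it satisfies the Gaussian mechanism's Rényi bound in every dimension. Privacy over $T$ rounds then follows by composition, and it deteriorates without limit as $T$ grows.

For Gaussian noise, composition can be very pessimistic. Against an observer who sees only the trained model, later noise hides earlier updates. This is *privacy amplification by iteration* (Feldman et al., 2018). For smooth strongly convex losses, the privacy loss converges as $T\to\infty$, and Bok et al. (2024) determined it exactly. This leaves part of the comparison between I-MVU and the Gaussian mechanism open:

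> Does one bit per coordinate also match the Gaussian mechanism when only the last iterate is released?

There is reason for doubt. The Gaussian proof moves one training run toward another by small real shifts, and a run on a grid cannot be moved in this way. Rounding the shifts brings back the dimension-dependent norm inflation that I-MVU was designed to avoid.

We show that the shifts need not be rounded. We represent a shift as a linear combination of finite differences, and prove that a round of one-bit messages transports it with an error independent of the dimension $d$ (Lemma 1). This gives the bound of Bok et al. for one-bit iterations whose finite differences contract, up to an explicit small error (Theorem 1). The bound includes the full gain from summing over $n$ clients, and it also holds for $n=1$.

We then verify the hypothesis for regularized linear models (Theorem 2). With the other problem constants fixed, a step size of order $\log^{-3}(d/\delta)$ suffices, where $\delta$ is the failure probability. The leading constant cannot be improved (Proposition 1).

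## 2. Background

We write $|v|$ for the Euclidean norm, $\|A\|$ for the operator norm, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for moments, and $\circ$ for the coordinatewise product. The letter $K$ denotes an absolute constant that may change from line to line.

### 2.1. Differential Privacy

Let $\Phi$ be the standard normal distribution function, and let $w,w'$ be the outputs of an algorithm on neighboring datasets. The algorithm is $\mu$-Gaussian differentially private ($\mu$-GDP; Dong et al., 2022) if $w$ and $w'$ are at least as hard to distinguish as $N(0,1)$ and $N(\mu,1)$. We use a version that disregards very small probabilities.

**Definition 1.** Let $[P]_\delta$ be the point of $[\delta,1-\delta]$ nearest to $P$. An algorithm is *$\mu$-GDP down to $\delta$* if, for all neighboring datasets and all sets $E$,
$$\left|\Phi^{-1}\big([\mathbb P(w\in E)]_\delta\big)-\Phi^{-1}\big([\mathbb P(w'\in E)]_\delta\big)\right|\le\mu .$$

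Clipping changes each probability by at most $\delta$. Hence, whenever $\mu$-GDP implies $(\epsilon,\delta_0)$-DP, Definition 1 implies $(\epsilon,\delta_0+(1+e^\epsilon)\delta)$-DP.

### 2.2. Federated Learning with Gaussian Noise

We measure the model in units in which the server simply adds the messages. Given the model $w$, client $k\in\{1,\dots,n\}$ computes a scaled negative gradient $x_k(w)$ and sends $x_k(w)+N(0,I)$.

Suppose that the gradient step $w\mapsto w+\sum_kx_k(w)$ is $c$-Lipschitz with $c=1-\lambda$, and that $\sum_k x_k$ has sensitivity $C$. Bok et al. (2024) show that the last iterate is $\mu_T$-GDP, where
$$\mu_T=\frac{C}{\sqrt n}\sqrt{\frac{1-c^T}{1+c^T}\cdot\frac{1+c}{1-c}}\ \le\ \mu_\star:=C\sqrt{\frac{2}{n\lambda}} .\tag{1}$$
Quadratic losses attain $\mu_T$. Composition gives only $C\sqrt{T/n}$.

### 2.3. I-MVU Mechanism

Take two input points and two output symbols, and rescale the input and the output. The I-MVU mechanism then acts independently on each coordinate by
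$$\mathbb P(\mathcal M(x)=\pm1)=\frac{e^{\pm x}}{2\cosh x}.\tag{2}$$
Its mean is $\tanh x$ and its Fisher information is at most $1$. By Theorem 2 of Guo et al., inputs at distance $C$ give outputs with Rényi divergence at most $\alpha C^2/2$ at every order $\alpha>1$. This is the divergence for the message $x+N(0,I)$, so (1) is the natural benchmark.

## 3. One-Bit Iterations

**Setup.** In round $t$, client $k$ sends $y_{t,k}\in\{\pm1\}^d$. Given the past, the $nd$ bits are independent and $\mathbb E\,y_{t,k}=m_{t,k}(w_t)$, where $m_{t,k}:\mathbb R^d\to[-1,1]^d$. For I-MVU, $m_{t,k}=\tanh x_k$.

Starting from $w_0=0$, the server computes
$$w_{t+1}=\Pi_{t+1}(w_t+Y_t),\qquad Y_t=\sum_{k=1}^n y_{t,k}.\tag{3}$$
The iterate $w_t$ lies on the grid $\mathcal G_t=(nt+2\mathbb Z)^d$. The map $\Pi_t$ clips each coordinate to a fixed interval with endpoints in $nt+2\mathbb Z$. Let $\mathcal B_t$ be the set of grid points in the resulting box, with $\mathcal B_0=\{0\}$.

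For a function $F$ on the grid, define
$$D_jF(w)=\tfrac12\big(F(w+2e_j)-F(w)\big),\qquad DF=(D_1F,\dots,D_dF).$$
Let $A_{t,k}(w)$ be the matrix with columns $D_jm_{t,k}(w)$, and let $A_t=\sum_kA_{t,k}$.

**Assumption 1.** There are $\gamma\le1/3$ and $0<\lambda\le L\le1$ such that, for every dataset, all $t,k$ and all $w\in\mathcal B_t$,
$$m_{t,k}(w)\in[-\gamma,\gamma]^d,\qquad \|A_{t,k}(w)\|\le L/n,\qquad \|I+A_t(w)\|\le1-\lambda .$$
For neighboring datasets, $\sum_k|m_{t,k}(w)-m'_{t,k}(w)|\le C$.

The two matrix bounds are the usual smoothness and contraction conditions, with finite differences in place of derivatives. We write $\kappa=L/\lambda$.

**Motivation.** Assumption 1 does not give a contractive coupling. Start two runs at $w$ and $w+2e_j$, at squared distance $4$, and let $u,u'$ be their next states before clipping. Since $u-u'\in2\mathbb Z^d$, *every* coupling satisfies
$$\mathbb E|u-u'|^2\ \ge\ 2\sum_i|\mathbb E(u_i-u_i')|\ =\ 4\sum_i\big|(I+A_t)_{ij}\big| .$$
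For a dense Hessian, the right side can have order $L\sqrt d$, even if the loss is quadratic. Couplings pay for the $\ell_1$ norms of the columns of $A_t$. We need an argument that pays only for its operator norm.

### 3.1. Privacy Analysis

We first analyze one round and then iterate. Proofs are in Appendix A.

The expression $F(w+v)-F(w)$ has no meaning for a small real vector $v$, but $\langle v,DF(w)\rangle$ does. We use it as our notion of a shift by $v$. In the next two lemmas, fix a round $t$ and a state $w\in\mathcal B_t$, and drop the index $t$.

**Lemma 1 (Transport).** *Let $2\le p\le n/L^2$ and $v\in\mathbb R^d$. There is a random vector $V$, determined by the bits drawn at $w$, with*
$$\mathbb EV=(I+A)v,\qquad \|V-\mathbb EV\|_p\le KL\sqrt{p/n}\,|v|,$$
*and with the following property. For every $H:\mathcal G_{t+1}\to\mathbb R$, the function $F(u)=\mathbb E[H(u+Y)\mid w_t=u]$ satisfies*
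$$\langle v,DF(w)\rangle=\mathbb E\langle V,DH(w+Y)\rangle .$$

Thus a shift evolves as it would under Gaussian noise, apart from a centered error whose size does not depend on $d$.

Index the bits by $b=(k,i)$, for client $k$ and coordinate $i$. The score of bit $b$ with respect to its mean $m_b$ is
$$\tilde y_b=\frac{y_b-m_b}{1-m_b^2}.$$
Summing over clients hides most of this score.

**Lemma 2 (Aggregation).** *For $b=(k,i)$, let $\hat y_b=\mathbb E[\tilde y_b\mid Y_i]$. Then $\|\hat y_b\|_p\le K\sqrt{p/n}$ for all $p\ge2$.*

**Theorem 1.** *There is an absolute constant $K_0$ such that the following holds. Under Assumption 1, let $0<\delta\le1/3$ and set*
$$\Lambda=\log\frac d{\lambda\delta},\qquad \xi=\gamma^2+\sqrt{\lambda\Lambda}+\Big(\frac{\kappa^2\lambda\Lambda^3}{n}\Big)^{1/4}.$$
*If $\xi\le1/K_0$, then for every $T$ the last iterate of (3) is $(\mu_T+K_0\xi\mu_\star)$-GDP down to $\delta$, with $\mu_T$ and $\mu_\star$ as in (1).*

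**Proof sketch.** Interpolate between the two datasets and differentiate the probability of an event. Each round creates a shift, which Lemma 1 carries forward. Summation by parts lets us remove any part of the shift in exchange for a martingale increment. We remove it according to the optimal Gaussian schedule, and use a short final stretch of rounds to remove the accumulated errors. The martingale is then compared with a Gaussian of standard deviation about $\mu_T$.

### 3.2. Extensions

Theorem 1 refers only to the means of the bits. It therefore applies to any coordinatewise one-bit mechanism whose mean maps satisfy Assumption 1. It also covers messages that are sums of independent bits, as in the Poisson binomial mechanism, by counting each summand as a client. The losses and the participating clients may change between rounds according to any fixed schedule.

## 4. Application to Linear Models

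The main client-level experiments of Guo et al. train a linear classifier on fixed features. We verify Assumption 1 for regularized models of this kind, now in the usual units.

**Training details.** Client $k$ has the loss
$$f_k(\theta)=\frac\nu2|\theta|^2+\operatorname*{average}_{z}\ \phi_z(M_z\theta),\qquad 0<\nu\le1,$$
where $z$ ranges over its samples. Each $M_z$ is a $q\times d$ matrix with $\|M_z\|\le1$. Each $\phi_z$ satisfies $0\preceq\nabla^2\phi_z\preceq I$ and has a $J$-Lipschitz Hessian.

With scaling factor $\beta$, step size $\eta\le1/4$ and $\theta_0=0$, training follows
$$\theta_{t+1}=\Pi_{t+1}\Big(\theta_t+h\sum_k\mathcal M\big(-\beta\nabla f_k(\theta_t)\big)\Big),\qquad h=\frac{\eta}{n\beta}.$$
The boxes are those of (3), scaled by $h$. On these boxes, let $G$ bound the absolute value of every coordinate of every $\nabla f_k$, and let $\Delta$ bound $\sum_k|\nabla f_k-\nabla f_k'|$. This covers both client-level and sample-level adjacency.

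The Gaussian benchmark is (1) with $C=\beta\Delta$ and $\lambda=\eta\nu$. Denote its parameters by $\mu_T^{\mathrm G}$ and $\mu_\star^{\mathrm G}$.

**Theorem 2.** *There is an absolute constant $K_1$ such that the following holds. Let $0<\delta\le1/3$ and set*
$$\Lambda=\log\frac d{\eta\nu\delta},\qquad \xi=\frac{\beta^2G^2+Jh\sqrt q}{\nu}+\sqrt{\eta\nu\Lambda}+\Big(\frac{\eta\Lambda^3}{n\nu}\Big)^{1/4}.$$
*If $\xi\le1/K_1$, then for every $T$ the model $\theta_T$ is $(\mu_T^{\mathrm G}+K_1\xi\mu_\star^{\mathrm G})$-GDP down to $\delta$.*

**Result for softmax regression.** Suppose the features have norm at most one. Then $q$ is the number of classes and $J$ is an absolute constant. The minimizer lies in $[-1/\nu,1/\nu]^d$, and on a box of about this size $G\le3$. None of these quantities depends on the number of features.

Taking $\beta=\beta_0\sqrt\eta$ holds the Gaussian privacy level $\mu_\star^{\mathrm G}$ fixed. For $\eta\Lambda^3\le1$, it gives
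$$\xi=O\big((\eta\Lambda^3)^{1/4}\big),$$
with a constant depending only on $\nu,q,n,\beta_0$. So for any fixed tolerance, a step size of order $\log^{-3}(d/\delta)$ brings one-bit training within that tolerance of Gaussian training, for all $T$ at once. This includes $n=1$, where the grid spacing is about twice the standard deviation of a round's noise.

**Proposition 1.** *The leading term $\mu_T^{\mathrm G}$ in Theorem 2 cannot be multiplied by any constant smaller than $1$, for any $n$, even when $d=1$.*

## 5. Related Work

**Privacy-aware compression.** The guarantees for MVU (Chaudhuri et al., 2022), I-MVU (Guo et al., 2023) and the distributed discrete Gaussian (Kairouz et al., 2021) are proved for one round and then composed. Chen et al. (2022) obtain the gain from summing Bernoulli messages within a round. All the resulting bounds diverge with $T$.

**Amplification by iteration.** Following Feldman et al. (2018), convergent bounds were proved by Chourasia et al. (2021), Ye and Shokri (2022), and Altschuler and Talwar (2022). The closest work is that of Bok et al. (2024), whose optimal shifts we reuse. These analyses require continuous additive noise. Annamalai (2024) shows that amplification can disappear for nonconvex losses. To our knowledge, no earlier result gives the convergent Gaussian bound for one-bit messages on a grid whose spacing is comparable to the noise.

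**Techniques.** Trading a shift for a martingale is the idea behind Bismut's formula (Bismut, 1984). Hairer and Mattingly (2006) use a version that leaves a decaying remainder, as ours does. Lemma 2 uses the clone decomposition of Feldman et al. (2021). Eldan et al. (2022) replace an $\ell_1$ condition by a spectral one, by different methods, to prove fast mixing for Ising models. The new ingredient here is Lemma 1.

## 6. Conclusion

For regularized linear models, one-bit I-MVU training inherits both the aggregation gain and the last-iterate gain of the Gaussian mechanism. The leading constant is optimal, and the dimension enters only through a logarithm.

**Limitations.**

1. The guarantee concerns an observer of the final model. A server that reads all the messages is still subject only to the composition bound.
2. Definition 1 disregards probabilities below $\delta$, so we do not obtain a Rényi bound. We have not optimized the absolute constants or the power of $\Lambda$.
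3. Assumption 1 does not follow from smoothness and strong convexity alone, because the columns of $A_t$ are measured along different segments. Theorem 2 does not cover momentum or active gradient clipping, and we claim no additional gain from random client sampling.

## Appendix A. Proofs

### A.1. Three basic facts

**Martingale smoothness.** If $X,Z$ are random vectors with $\mathbb E[Z\mid X]=0$ and $p\ge2$, then
$$\|X+Z\|_p^2\le\|X\|_p^2+(p-1)\|Z\|_p^2 .\tag{4}$$
This is due to Ricard and Xu (2016). Huang et al. (2022) state it for random matrices, which include column vectors.

**Hypercontractivity.** The scores $\tilde y_b$ of one round are independent, centered and bounded by $3/2$. Write $\tilde y_S=\prod_{b\in S}\tilde y_b$. For deterministic vectors $g_S$,
$$\Big\|\sum_Sg_S\tilde y_S\Big\|_p^2\le\sum_S(3p)^{|S|}|g_S|^2 .\tag{5}$$
To see this, write the sum as $X_0+\tilde y_bX_1$, where $X_0,X_1$ do not involve bit $b$. Apply (4) and induct on the number of bits.

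**Summation by parts.** Define
$$\omega_b=1-(1+m_b)\tilde y_b=\frac{2\cdot\mathbf 1\{y_b=-1\}}{1-m_b}.$$
Then $0\le\omega_b\le3$ and $\mathbb E\omega_b=1$. If $b=(k,i)$ and $R$ is a function of the other bits, then
$$\mathbb E\big[\tilde y_b\,R\,H(w+Y)\big]=\mathbb E\big[\omega_b\,R\,D_iH(w+Y)\big].\tag{6}$$
Indeed, given the other bits, each side equals $R/2$ times the value of $H$ at $y_b=1$ minus its value at $y_b=-1$.

### A.2. Proof of Lemma 1

Stack the matrices $2A_1,\dots,2A_n$ into an $nd\times d$ matrix $B$, so that $B_{bj}=m_b(w+2e_j)-m_b(w)$. Then
$$\|B\|\le\ell:=2L/\sqrt n,\qquad p\ell^2\le4,\qquad n\ell^2\le4 .$$
The likelihood ratio of the bits drawn at $w+2e_j$ to those drawn at $w$ is
$$R_j=\prod_b(1+B_{bj}\tilde y_b)=\sum_SB_{S,j}\,\tilde y_S,\qquad B_{S,j}=\prod_{b\in S}B_{bj}.$$

**The identity.** All expectations below are for bits drawn at $w$. Adding and subtracting $\frac12\mathbb E[R_jH(w+Y)]$ gives
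$$D_jF(w)=\mathbb E\big[R_j\,D_jH(w+Y)\big]+\frac12\sum_{S\ne\emptyset}B_{S,j}\,\mathbb E\big[\tilde y_SH(w+Y)\big].$$
In the term indexed by $S$, apply (6) to each $b\in S$ and average over these choices. Then multiply by $v_j$ and sum over $j$. With $g_S=\sum_jv_jB_{S,j}$, this proves the claimed identity for
$$V_i=v_iR_i+\sum_k\omega_{(k,i)}\big((A_kv)_i+U_{(k,i)}\big),\qquad U_b=\sum_{S\ni b,\ |S|\ge2}\frac{g_S}{2|S|}\,\tilde y_{S\setminus b}.$$
We have $\mathbb ER_i=\mathbb E\omega_b=1$, and $U_b$ is centered and independent of $\omega_b$. Hence $\mathbb EV=(I+A)v$.

**The moment bound.** The tensors $e_j^{\otimes l}$ are orthonormal. So for every $l\ge1$,
$$\sum_{|S|=l}g_S^2\le\frac1{l!}\Big|B^{\otimes l}\sum_jv_je_j^{\otimes l}\Big|^2\le\frac{\ell^{2l}}{l!}|v|^2 .\tag{7}$$
This is the step that removes the dimension. The vector $V-\mathbb EV$ is a sum of three parts.

1. The first has coordinates $v_i(R_i-1)$. By (5), $\|R_i-1\|_p^2\le e^{3p\ell^2}-1\le Kp\ell^2$. By the triangle inequality in $L^{p/2}$, its squared $L^p$ norm is at most $Kp\ell^2|v|^2$.

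2. The second has coordinates $\sum_k(\omega_{(k,i)}-1)(A_kv)_i$. It is linear in the scores, so (5) bounds its squared $L^p$ norm by $Kp|Bv|^2\le Kp\ell^2|v|^2$.

3. The third has coordinates $\sum_k\omega_{(k,i)}U_{(k,i)}$, so its Euclidean norm is at most $3\sqrt n\,|U|$. By (5) and (7),
$$n\|U\|_p^2\le n\sum_{l\ge2}(3p)^{l-1}\frac{\ell^{2l}}{l!}|v|^2\le Knp\ell^4|v|^2\le Kp\ell^2|v|^2 .$$

Adding the three bounds proves the lemma. ∎

### A.3. Proof of Lemma 2

Every bit takes each of its values with probability in $[1/3,2/3]$. So each other bit in coordinate $i$ can be generated as follows. With probability $1/2$ it is a *clone*, drawn independently from the law of $y_b$. Otherwise it is drawn from a residual law. Count $b$ itself as a clone. The number $N$ of clones satisfies $\mathbb P(N<n/4)\le e^{-n/8}$ by Hoeffding's inequality.

Let $X$ be the average of $(y-m_b)/(1-m_b^2)$ over the clones $y$. Given the set of clones, their values are exchangeable and $Y_i$ is symmetric in them. Hence $\hat y_b=\mathbb E[X\mid Y_i]$.

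We have $|X|\le3/2$, and (5) bounds the conditional $L^p$ norm of $X$ by $\sqrt{3p/N}$. Therefore
$$\|\hat y_b\|_p\le\|X\|_p\le\sqrt{12p/n}+\tfrac32e^{-n/(8p)}\le K\sqrt{p/n}.\qquad∎$$

### A.4. Comparison with a Gaussian

Let $\Gamma(P)=\Phi'(\Phi^{-1}(P))$. We use the standard fact that $\Gamma(P)$ is within absolute constant factors of $\bar P\sqrt{\log(1/\bar P)}$, where $\bar P=\min(P,1-P)$. In particular, a centered sub-Gaussian variable $W$ with variance proxy $\sigma^2$ satisfies
$$|\mathbb E[\mathbf 1_{\mathcal E}W]|\le K\sigma\,\Gamma(\mathbb P(\mathcal E))\quad\text{for every event }\mathcal E.\tag{8}$$
For martingales with small increments, the constant is close to one.

**Lemma 3.** *Let $W=\sum_l\alpha_l\tilde y_l$ be a finite sum over bits revealed in order. Suppose that $\alpha_l$ and the conditional mean $m_l\in[-\gamma,\gamma]$ are determined by the earlier bits, that $|\alpha_l|\le\alpha$, and that $\sum_l\alpha_l^2\le\sigma^2$. Then for every event $\mathcal E$ and every $p\ge2$,*
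$$|\mathbb E[\mathbf 1_{\mathcal E}W]|\le\big((1+\gamma^2)\sigma+K\sqrt p\,\alpha\big)\,\Gamma(\mathbb P(\mathcal E))+2\sigma e^{-p/2}.$$

*Proof.* We use the Skorokhod embedding. Generate each bit with $\alpha_l\neq0$ by running a Brownian motion $Z$ until its increment reaches one of the two possible values of $\alpha_l\tilde y_l$. Generate the other bits with independent randomness. Then $W=Z_\tau$, where $\tau=\sum_l\tau_l$ is the total time used.

Given the past, $\tau_l$ has mean $\alpha_l^2/(1-m_l^2)$. Also, $\tau_l/\alpha_l^2$ has a uniformly exponential tail, being the exit time from an interval of length at most $3$. Since $\sum_l\alpha_l^4\le\alpha^2\sigma^2$, the martingale Bernstein inequality shows that, with probability at least $1-e^{-p}$,
$$\tau\le\bar\sigma^2:=\frac{\sigma^2}{1-\gamma^2}+K(\sqrt p\,\alpha\sigma+p\alpha^2).$$

Let $W^\circ=Z_{\min(\tau,\bar\sigma^2)}$. By Cauchy–Schwarz,
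$$\mathbb E|W-W^\circ|\le\sqrt{\mathbb E\tau}\,e^{-p/2}\le2\sigma e^{-p/2}.$$
Optional stopping and Jensen's inequality give, for every real $x$,
$$\mathbb E[\mathbf 1_{\mathcal E}W^\circ]\le x\,\mathbb P(\mathcal E)+\mathbb E(Z_{\bar\sigma^2}-x)_+ .$$
The infimum of the right side is $\bar\sigma\,\Gamma(\mathbb P(\mathcal E))$. The same argument applies to $-W^\circ$. Finally, $\bar\sigma\le(1+\gamma^2)\sigma+K\sqrt p\,\alpha$. ∎

### A.5. Proof of Theorem 1

Set
$$p=4\Lambda,\qquad \chi=\frac{\lambda\Lambda}{\xi^2},\qquad T_0=\max\Big\{0,\ T-\Big\lceil\frac{16\xi^2}{\lambda}\Big\rceil\Big\}.$$
The definition of $\xi$ gives
$$\lambda\le\chi\le1,\qquad \frac{p^2L^2}{n}\le16\xi^4\lambda,\qquad \frac{p^2\kappa^2\chi}{n}\le16\xi^2 .\tag{9}$$
In particular, Lemma 1 applies with this $p$ once $K_0$ is large.

Fix neighboring datasets and a set $E$. For $s\in[0,1]$, run (3) with the mean maps $(1-s)m_{t,k}+s\,m'_{t,k}$. By convexity, these satisfy the three displayed bounds of Assumption 1. Let $P_s=\mathbb P(w_T\in E)$, which is a polynomial in $s$. We bound its derivative $\dot P_s$ at a fixed $s$. Write $\dot m_{t,k}=(m'_{t,k}-m_{t,k})(w_t)$.

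**Step 1: a formula for the derivative.** Define functions on the grids backward in time by
$$F_T=\mathbf 1_E,\qquad H_{t+1}(u)=F_{t+1}(\Pi_{t+1}u),\qquad F_t(u)=\mathbb E[H_{t+1}(u+Y_t)\mid w_t=u].$$
Clipping maps each grid edge $\{u,u+2e_j\}$ to a parallel edge or to a point. Hence
$$DH_{t+1}(w_t+Y_t)=Q_t\,DF_{t+1}(w_{t+1})$$
for a random diagonal matrix $Q_t$ with entries in $\{0,1\}$.

Differentiating the probability of each trajectory gives $\dot P_s=\sum_{t<T}\Sigma_t$, where
$$\Sigma_t=\mathbb E\Big[F_{t+1}(w_{t+1})\sum_k\langle\dot m_{t,k},\tilde y_{t,k}\rangle\Big].$$
Put $\hat\omega_b=1-(1+m_b)\hat y_b$. Let $\bar y_t$ and $\bar\omega_t$ be the averages of $\tilde y_{t,k}$ and $\omega_{t,k}$ over the clients. Conditioning on the past and $Y_t$, and using (6), we obtain
$$\Sigma_t=\mathbb E\Big[F_{t+1}(w_{t+1})\sum_k\langle\dot m_{t,k},\hat y_{t,k}\rangle\Big]=\mathbb E\Big\langle\sum_k\dot m_{t,k}\circ\hat\omega_{t,k},\ DH_{t+1}(w_t+Y_t)\Big\rangle .$$
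Likewise, for any vector $a_t$ determined before round $t$,
$$\mathbb E\big[F_{t+1}(w_{t+1})\langle a_t,\bar y_t\rangle\big]=\mathbb E\big\langle a_t\circ\bar\omega_t,\ DH_{t+1}(w_t+Y_t)\big\rangle .$$

We choose the vectors $a_t$ in Steps 2 and 3. Define shifts by $v_0=0$ and
$$v_{t+1}=Q_t\Big(V_t+\mathbf 1_{t<T_0}\sum_k\dot m_{t,k}\circ\hat\omega_{t,k}-a_t\circ\bar\omega_t\Big),$$
where $V_t$ is the vector that Lemma 1 assigns to $v_t$ at $w_t$. The identities above give
$$\mathbb E\langle v_{t+1},DF_{t+1}(w_{t+1})\rangle=\mathbb E\langle v_t,DF_t(w_t)\rangle+\mathbf 1_{t<T_0}\Sigma_t-\mathbb E\big[F_{t+1}(w_{t+1})\langle a_t,\bar y_t\rangle\big].$$
Sum over $t$. Since $F_{t+1}(w_{t+1})$ is the conditional probability of $\{w_T\in E\}$ after round $t$, we get
$$\dot P_s=\mathbb E\big[\mathbf 1_E(w_T)(W_1+W_2)\big]+\mathbb E\langle v_T,D\mathbf 1_E(w_T)\rangle,\tag{10}$$
where
$$W_1=\sum_{t<T_0}\langle a_t,\bar y_t\rangle,\qquad W_2=\sum_{T_0\le t<T}\Big(\langle a_t,\bar y_t\rangle+\sum_k\langle\dot m_{t,k},\hat y_{t,k}\rangle\Big).$$

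Let $g_t=\mathbf 1_{t<T_0}\sum_k\dot m_{t,k}$. By Lemma 1, Lemma 2 and (5), the recursion for $v_t$ has the form
$$v_{t+1}=Q_t\big((I+A_t)v_t+g_t-a_t+N_t\big),$$
where $N_t$ is centered given the past and
$$\|N_t\|_p\le K\sqrt{p/n}\,\big(L\|v_t\|_p+C\,\mathbf 1_{t<T_0}+\|a_t\|_p\big).\tag{11}$$

**Step 2: the Gaussian schedule, for $t<T_0$.** Let $c=1-\lambda$ and
$$\alpha_t=\frac{C(1+c)\,c^{T_0-1-t}}{1+c^{T_0}},\qquad z_t=\frac{C(1-c^t)(1-c^{T_0-t})}{(1-c)(1+c^{T_0})}.$$
Direct calculation gives $z_{t+1}=cz_t+C-\alpha_t$ and
$$z_0=z_{T_0}=0,\qquad 0\le z_t\le C/\lambda,\qquad \alpha_t\le2C,\qquad \sum_{t<T_0}\alpha_t^2=n\mu_{T_0}^2 .$$

Starting from $\bar v_0=0$, let $a_t$ be the projection of $(I+A_t)\bar v_t+g_t$ onto the ball of radius $\alpha_t$, and set
$$\bar v_{t+1}=Q_t\big((I+A_t)\bar v_t+g_t-a_t\big).$$
By induction, $|\bar v_t|\le z_t$ on every trajectory. In particular, $\bar v_{T_0}=0$.

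The error $u_t=v_t-\bar v_t$ satisfies $u_{t+1}=Q_t((I+A_t)u_t+N_t)$. Dropping $Q_t$ can only increase its norm. So (4) and (11) give
$$\|u_{t+1}\|_p^2\le c^2\|u_t\|_p^2+\frac{Kp^2}{n}\big(L^2\|u_t\|_p^2+\kappa^2C^2\big).$$
By (9), the total coefficient of $\|u_t\|_p^2$ is at most $1-\lambda/2$ when $\xi$ is small. Hence, whatever the value of $T_0$,
$$\|v_{T_0}\|_p\le r:=Kp\kappa\mu_\star .$$

**Step 3: removing the error, for $t\ge T_0$.** Take $a_t=\chi(I+A_t)v_t$. By (4), (11) and (9),
$$\|v_{t+1}\|_p^2\le\Big((1-\chi)^2+\frac{Kp^2}{n}(L^2+\chi^2)\Big)\|v_t\|_p^2\le\Big(1-\frac\chi2\Big)\|v_t\|_p^2 .$$
If $T_0=0$, all the $v_t$ vanish. Otherwise $\chi(T-T_0)\ge4p$. In both cases,
$$\|v_T\|_p\le e^{-p}r,\qquad \Big\|\sum_{t\ge T_0}|a_t|^2\Big\|_{p/2}\le2\chi r^2 .\tag{12}$$

**Step 4: bounding the three terms of (10).** Note that $e^{-p/2}=(\lambda\delta/d)^2$, $\kappa\le1/\lambda$ and $\lambda\le\xi$.

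*The remainder.* Since $|D\mathbf 1_E|\le\sqrt d$, the last term of (10) has absolute value at most $\sqrt d\,e^{-p}r\le K\xi\delta\mu_\star$.

*The main term.* Each bit in $W_1$ has a coefficient of absolute value at most $2C/n$. The squared coefficients sum to at most $\mu_{T_0}^2\le\mu_T^2$. Moreover $\sqrt p\,C/n\le K\xi\mu_\star$. Lemma 3 therefore gives
$$|\mathbb E[\mathbf 1_E(w_T)W_1]|\le(\mu_T+K\xi\mu_\star)\,\Gamma(P_s)+K\xi\delta\mu_\star .$$

*The final rounds.* In $W_2$, replace $a_t$ by zero from the first round in which the running sum of $|a_t|^2$ exceeds $2e^2\chi r^2$. Call the result $W_2^\circ$. This rule is predictable, and by (12) and Markov's inequality it takes effect with probability at most $e^{-p}$.

By (9), $\chi r^2/n\le K\xi^2\mu_\star^2$. Orthogonality of martingale increments then gives $\|W_2-W_2^\circ\|_2\le K\xi\mu_\star$. By Cauchy–Schwarz,
$$\mathbb E|W_2-W_2^\circ|\le K\xi\delta\mu_\star .$$

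Given the past, $\langle a_t,\bar y_t\rangle$ is sub-Gaussian with variance proxy $K|a_t|^2/n$. By Lemma 2 and independence across coordinates, $\langle\dot m_{t,k},\hat y_{t,k}\rangle$ has proxy $K|\dot m_{t,k}|^2/n$. Its sum over $k$ has proxy $KC^2/n$, by the triangle inequality for the sub-Gaussian norm. Thus $W_2^\circ$ is centered and sub-Gaussian with proxy
$$\frac Kn\big(\chi r^2+(T-T_0)C^2\big)\le K\xi^2\mu_\star^2 .$$
By (8), it contributes at most $K\xi\mu_\star\Gamma(P_s)$.

**Step 5: integration.** We have shown that, for all $s\in[0,1]$,
$$|\dot P_s|\le(\mu_T+K\xi\mu_\star)\,\Gamma(P_s)+K\xi\delta\mu_\star .$$
On $[\delta,1-\delta]$ we have $\Gamma\ge\delta/2$ and $(\Phi^{-1})'=1/\Gamma$. So $s\mapsto\Phi^{-1}([P_s]_\delta)$ is $(\mu_T+K\xi\mu_\star)$-Lipschitz. Comparing $s=0$ with $s=1$ proves the theorem. ∎

### A.6. Proof of Theorem 2

Put $w=\theta/h$ and $x_k(w)=-\beta\nabla f_k(hw)$. Training is then (3) with $m_k=\tanh x_k$. Since $\tanh$ is $1$-Lipschitz and vanishes at zero, we may take $\gamma=\beta G$ and $C=\beta\Delta$. It remains to bound the finite differences.

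**The gradient.** Let $X_k$ have columns $D_jx_k(w)$. Since $\beta h=\eta/n$,
$$X_k=-\frac\eta n\Big(\nabla^2f_k(\theta)+\operatorname*{average}_zE_z\Big),$$
where $E_z$ is the Taylor remainder for sample $z$. Its $j$th column has norm at most $Jh|M_ze_j|^2$. We have $|M_ze_j|\le1$ and $\sum_j|M_ze_j|^2\le q$. Bounding the operator norm by the Frobenius norm gives
$$\|E_z\|\le Jh\sqrt q .$$
For small $\xi$, it follows that $\|X_k\|\le3\eta/n$.

**The link function.** Since $|\tanh''|\le1$,
$$(A_k)_{ij}=\operatorname{sech}^2(x_{k,i})\,(X_k)_{ij}+\rho_{ij},\qquad|\rho_{ij}|\le(X_k)_{ij}^2 .$$
Every absolute row sum and column sum of $(\rho_{ij})$ is at most $\|X_k\|^2$. By the Schur test, so is its operator norm. Also $0\le1-\operatorname{sech}^2(x_{k,i})\le\gamma^2$. Therefore
$$\Big\|A_k+\frac\eta n\nabla^2f_k(\theta)\Big\|\le\frac{\eta\nu}{n}\,\zeta,\qquad \zeta:=\frac{Jh\sqrt q+3\gamma^2+9\eta/n}{\nu}\le K\xi .$$

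**Conclusion.** We have $\nu I\preceq\nabla^2f_k\preceq2I$ and $\eta\le1/4$. For small $\xi$, Assumption 1 therefore holds with
$$L=3\eta,\qquad \lambda=(1-\zeta)\eta\nu .$$
Then $\kappa^2\lambda\le K\eta/\nu$, so the error parameter of Theorem 1 is at most $K\xi$.

Finally, write (1) as
$$\mu_T=\frac C{\sqrt n}\cdot\frac{1-c^T}{\lambda}\Big(\sum_{t<T}c^{2t}\Big)^{-1/2}.$$
Replacing $\eta\nu$ by $(1-\zeta)\eta\nu$ increases both $\mu_T$ and $\mu_\star$ by a factor of at most $1/(1-\zeta)$. Theorem 1 now gives the claim. ∎

### A.7. Proof of Proposition 1

Take $d=1$, $\nu=1$ and $f_k(\theta)=\theta^2/2$. In the neighboring dataset, replace $f_1$ by $\theta^2/2-\theta$, so that $\Delta=1$. Fix $n$ and a sufficiently small $\delta$. Let $\eta\to0$ with $\beta=\sqrt\eta$, $T=\lfloor1/\eta\rfloor$, and boxes of radius about $\eta^{-1/4}$. Then $\xi\to0$.

Locally uniformly in $\theta$, an increment has mean $-\eta\theta+o(\eta)$ under the first dataset and $\eta(1/n-\theta)+o(\eta)$ under the second. Under both, it has variance $\eta/n+o(\eta)$ and absolute value at most $\sqrt\eta$.

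By the diffusion approximation theorem for Markov chains (Stroock and Varadhan, 1979, Chapter 11), the two runs converge to Ornstein–Uhlenbeck processes. The limits of $\theta_T$ and $\theta_T'$ are Gaussian with common variance $(1-e^{-2})/(2n)$, and their means differ by $(1-e^{-1})/n$. The squared gap, measured in standard deviations, is
$$\frac2n\cdot\frac{1-e^{-1}}{1+e^{-1}}=\lim_{\eta\to0}\big(\mu_T^{\mathrm G}\big)^2 .$$
Taking $E$ to be the half-line above the midpoint of the two means attains this gap in Definition 1. ∎
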